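\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dX}{\mathbb{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dH}{\mathrm{H}\,}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ttwo}{\mathrm{t}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Gross's theorem in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a measure-preserving transition kernel on any probability space. We prove that $T$ is hyper-contractive if and only if the operator $-\frac12\log(T^\star T)$ satisfies a log-Sobolev inequality, although this operator need not generate a Markov semi-group. The inequality with constant $\beta$ implies $\|T\|_{2\to 2+4\beta}\le 1$, and hence entropy contraction by the factor $1/(1+2\beta)$. Conversely, $\|T\|_{p\to2}\le1$ with $1<p<2$ implies the inequality with $\beta=1/p-1/2$. All three constants are optimal, even among reversible kernels on finite sets. We also find every pair $(p,q)$ for which the inequality guarantees $\|T\|_{p\to q}\le1$, both with and without reversibility.
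\end{abstract}

\section{Introduction}

\paragraph{Transition kernels.} Let $(\dX,\cA,\pi)$ be a probability space, and let $T$ be a transition kernel on it with $\pi T=\pi$. The operator $Tf(x)=\int f(y)\,T(x,\dd y)$ and its adjoint $T^\star$ in $L^2(\pi)$ preserve positivity, fix constants, and contract every $L^p(\pi)$. We write $\|T\|_{p\to q}$ for the norm of $T$ from $L^p(\pi)$ to $L^q(\pi)$. The kernel is \emph{reversible} if $T^\star=T$, and \emph{hyper-contractive} if $\|T\|_{p\to q}\le1$ for some $1\le p<q$.

\paragraph{Entropy contraction.} Salez \cite{Salez} recently proved that in this generality, for $1\le p\le q<\infty$ and every probability measure $\mu$,
\begin{equation}
\label{salez}
\|T\|_{p\to q}\le 1\quad\Longrightarrow\quad \dH(\mu T\,|\,\pi)\ \le\ \frac pq\,\dH(\mu\,|\,\pi),
\end{equation}
where $\dH(\cdot\,|\,\cdot)$ is the relative entropy. On finite sets this goes back to Ahlswede and G\'acs \cite{AG}, and a quantum version appears in \cite{GW}. The implication is \emph{static}: it involves one kernel, and no semi-group.

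\paragraph{Log-Sobolev inequalities.} In continuous time, the classical route from hyper-contractivity to entropy decay passes through a third property. For $F\ge0$, write $\Ent(F)=\int F\log F\,\dd\pi-\int F\,\dd\pi\,\log\int F\,\dd\pi$. If $(P_t)_{t\ge0}$ is a reversible Markov semi-group with Dirichlet form $\cE$, then Gross's theorem \cite{Gross,DSC,BGL} states that
\begin{equation}
\label{gross}
\forall f,\quad \beta\,\Ent(f^2)\le\cE(f)\qquad\Longleftrightarrow\qquad \forall t\ge0,\quad\|P_t\|_{2\to1+e^{4\beta t}}\le1.
\end{equation}
The log-Sobolev inequality on the left is the usual tool for \emph{proving} hyper-contractivity, because it is linear in $\cE$ and so lends itself to comparison. The argument of \cite{Salez} makes the two ends of the classical route static by skipping this middle term. We ask whether the middle term has a static version too. Is the hyper-contractivity of a single kernel equivalent to a log-Sobolev inequality for some quadratic form, and if so, with which constants?

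\section{Results and discussion}

The operator $T^\star T$ is self-adjoint with spectrum in $[0,1]$. For $f\in L^2(\pi)$, define
\begin{equation}
\label{def:E}
\cE_T(f)\ :=\ \Big\langle f,-\frac12\log(T^\star T)f\Big\rangle\ =\ \sum_{k=1}^\infty\frac1{2k}\big\langle f,(I-T^\star T)^kf\big\rangle\ \in\ [0,\infty],
\end{equation}
where the first expression is understood through the spectral theorem, with $-\log0=+\infty$. We say that $T$ satisfies the \emph{static log-Sobolev inequality} with constant $\beta\in(0,\infty)$ if
\begin{equation}
\label{LSI}
\forall f\in L^2(\pi),\qquad \beta\,\Ent(f^2)\ \le\ \cE_T(f).
\end{equation}
Let $\beta(T)$ be the supremum of such constants, or $0$ if there is none. If $T=P_t$ for a reversible semi-group, then $\cE_T=t\cE$, so $\beta(T)$ is exactly $t$ times the usual log-Sobolev constant.

\begin{theorem}[Main result]
\label{th:main}
Let $T$ be any measure-preserving transition kernel.
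\begin{enumerate}[(i)]
\item If $T$ satisfies \eqref{LSI} with constant $\beta$, then $\|T\|_{2\to2+4\beta}\le1$.
\item If $\|T\|_{p\to2}\le1$ for some $p\in[1,2)$, then $T$ satisfies \eqref{LSI} with $\beta=\frac1p-\frac12$.
\end{enumerate}
In particular, $T$ is hyper-contractive if and only if $\beta(T)>0$.
\end{theorem}

Part (ii) is the static form of a known fact about reversible semi-groups, usually proved by Stein interpolation \cite[Theorem 3.9]{DSC}. The new direction is (i). Gross's proof does not apply to it, because the operators $(T^\star T)^s$ need not preserve positivity for fractional $s$, and the $L^q$ versions of the log-Sobolev inequality are then unavailable. Combining (i) with interpolation and with \eqref{salez} gives the following.

\begin{corollary}[Other exponents, entropy and time reversal]
\label{co:region}
Suppose that $T$ satisfies \eqref{LSI} with constant $\beta$, and set $\tau:=2\beta/(1+2\beta)$. Then $\|T\|_{p\to q}\le1$ for all $1\le p\le q\le\infty$ such that
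\begin{equation}
\label{triangle}
\frac1p-\frac1q\ \le\ \tau\min\Big\{\frac1p,\ 1-\frac1p\Big\}.
\end{equation}
If $T$ is reversible, the same holds under the weaker condition
\begin{equation}
\label{trapezoid}
\frac1p-\frac1q\ \le\ \tau\min\Big\{\frac1p,\ \frac12,\ 1-\frac1q\Big\}.
\end{equation}
With or without reversibility, $\beta(T^\star)\ge\beta/(1+2\beta)$, and for all $\mu$ and $n\ge1$,
\begin{equation}
\label{decay}
\dH(\mu T^n\,|\,\pi)\ \le\ (1+2\beta)^{-n}\,\dH(\mu\,|\,\pi).
\end{equation}
\end{corollary}

The closest earlier result that we know is due to Miclo \cite{Miclo}. On finite sets, he derived one-step hyper-contractivity and entropy contraction from an ordinary log-Sobolev inequality for the reversible chain $T^\star T$ or $TT^\star$, such as
\begin{equation}
\label{miclo}
\forall f,\qquad\alpha\,\Ent(f^2)\ \le\ \langle f,(I-T^\star T)f\rangle.
\end{equation}
This is the standard link between log-Sobolev inequalities and discrete time; see \cite{CCGP} for a recent account. The right-hand side of \eqref{miclo} is twice the first term of the series \eqref{def:E}, so $\beta(T)\ge\alpha/2$. For reversible $T$, the resulting factor $1/(1+\alpha)$ in \eqref{decay} agrees with Miclo's $1-\alpha$ to first order.

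However, \eqref{miclo} is far from necessary. Testing it on indicators gives $\alpha\log(1/\pi(B))\le1$ for every set $B$ of positive measure. Thus $\alpha=0$ whenever $\pi$ is non-atomic. For the noise operator with correlation $e^{-t}$ on $\{-1,1\}^n$, we get $\alpha\le1/(n\log2)$, whereas $\beta(T)=t/2$ in every dimension. Theorem~\ref{th:main} shows that summing the whole series gives a condition that is both necessary and sufficient.

The same improvement is visible in mixing times. Let $\dX$ be finite with at least two points, let $\pi_\star:=\min_x\pi(x)>0$, and define the $L^2$ mixing time
\[
\ttwo\ :=\ \min\Big\{n\ge0\colon\ \max_{x\in\dX}\Big\|\frac{T^n(x,\cdot)}{\pi}-1\Big\|_2\le\frac1e\Big\}.
\]
For the kernel $T(x,\cdot)=\pi$ with $\pi$ uniform, $\ttwo=1$ while $1/\alpha$ is at least $\log|\dX|$. So $1/\alpha$ gives no lower bound on $\ttwo$. With $\beta(T)$, we recover the two-sided continuous-time estimate of Diaconis and Saloff-Coste \cite{DSC} in discrete time, with no laziness assumption.

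\begin{corollary}[Mixing times]
\label{co:mixing}
If $\dX$ is finite and $\beta:=\beta(T)\in(0,\infty)$, then
\[
\ttwo\ \le\ \left\lceil\frac{\log^+\log(1/\pi_\star)}{\log(1+2\beta)}\right\rceil+\left\lceil\frac3{4\beta}\right\rceil.
\]
If $T$ is also reversible, then $\ttwo\ge1/(5\beta)$.
\end{corollary}

The exponent $2+4\beta$ is the tangent at $\beta=0$ to Gross's exponent $1+e^{4\beta}$. One might suspect that the difference comes from the proof, or from the lack of reversibility. It does not.

\begin{theorem}[Optimality]
\label{th:sharp}
Fix $\beta\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $1\le p\le q\le\infty$ violate \eqref{triangle}, then some kernel on at most nine points satisfies \eqref{LSI} and has $\|T\|_{p\to q}>1$. If they violate \eqref{trapezoid}, it can be chosen reversible, on three points.
\item For each $n\ge1$, the factor $(1+2\beta)^{-n}$ in \eqref{decay} cannot be lowered, even for finite reversible birth-and-death chains with positive eigenvalues. For each $c<1/\log(1+2\beta)$, there are such chains satisfying \eqref{LSI}, with $\pi_\star$ arbitrarily small and $\ttwo\ge c\log\log(1/\pi_\star)$.
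\item If $p\in(1,2)$ and $\beta>\frac1p-\frac12$, then some reversible kernel on two points has $\|T\|_{p\to2}\le1$ and violates \eqref{LSI}.
\end{enumerate}
\end{theorem}

Thus \eqref{trapezoid} is the exact discrete-time replacement for the classical condition $q-1\le e^{4\beta}(p-1)$. The lower bound in (ii) also holds for the total-variation mixing time. This contrasts with the estimate $\frac1{4\beta}\log\log(1/\pi_\star)$ obtained in \cite{Salez} from the right-hand side of \eqref{gross}. For small $\beta$, discrete time costs a factor $2$, and reversibility does not recover it.

\begin{remark}[Hyper-boundedness]
\label{rk:defect}
Given $\delta\ge0$, consider the defective inequality
\begin{equation}
\label{DLSI}
\forall f\in L^2(\pi),\qquad\beta\,\Ent(f^2)\ \le\ \cE_T(f)+\delta\|f\|_2^2.
\end{equation}
We prove below that it implies $\|T\|_{2\to2+4\beta}\le e^{\delta/(1+2\beta)}$, and that it follows from $\|T\|_{p\to2}\le e^\delta$ with $p\in[1,2)$ and $\beta=\frac1p-\frac12$.
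\end{remark}

\begin{remark}[Comparison]
Let $\dX$ be finite, and suppose that $T^\star T\le e^{-2L_i}$ for self-adjoint operators $L_1,\ldots,L_k$. The logarithm is operator monotone, so $\cE_T(f)\ge\langle f,L_if\rangle$ for each $i$, and these bounds can be averaged. Hence $T$ satisfies \eqref{LSI} as soon as $\frac1k\sum_iL_i$ satisfies a log-Sobolev inequality with constant $\beta$. The $L_i$ need not commute, and none of them needs to be ergodic.
\end{remark}

\begin{remark}[Entropy factorization]
Let $\dX$ be finite, let $(X_0,X_1)$ be one step of the stationary chain, and let $C\ge1$ be the best constant such that, for all $F=F(X_0,X_1)\ge0$,
\[
\Ent(F)\ \le\ C\,\EE\big[\Ent(F\,|\,X_0)+\Ent(F\,|\,X_1)\big].
\]
By the duality between subadditivity of entropy and Brascamp--Lieb inequalities \cite{CCE}, this estimate is equivalent to $\|T\|_{p\to q}\le1$ with $\frac1p=1-\frac1q=\frac{C}{2C-1}$. If $0<\beta(T)<\infty$, then Theorem~\ref{th:main}(ii) and \eqref{triangle} give
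\[
\frac12+\frac1{4\beta(T)}\ \le\ C\ \le\ 2+\frac1{2\beta(T)}.
\]
So factorization over these two blocks is itself a log-Sobolev inequality, up to universal constants.
\end{remark}

The proof of Theorem~\ref{th:main}(i) combines two familiar ideas. The first is to derive a Nash-type estimate from Jensen's inequality, applied to the entropy and to a spectral measure, in the spirit of \cite{BM}. The second is the tensor power trick \cite{Tao}, which turns a dimension-free estimate on indicators into a norm estimate without loss. A related link between expansion of small sets and $2\to q$ norms of spectral projections appears in \cite{BBHKSZ}. Birth-and-death chains with very uneven weights, like ours in Section~\ref{sec:sharp}, are used in \cite{CCGP} to separate other constants.

\section{Proof of the main theorem and its corollaries}

We prove the defective statements of Remark~\ref{rk:defect}; Theorem~\ref{th:main} is the case $\delta=0$. The arguments only use that $T$ and $T^\star$ preserve positivity and fix constants. They therefore apply to $T^\star$ as well, whether or not it is given by a kernel.

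\paragraph{From the log-Sobolev inequality to hyper-contractivity.} Assume \eqref{DLSI}. Set $R:=TT^\star$, and consider the continuous concave function $\eta(u):=-\frac12u\log u$ on $[0,1]$. We have $T(I-T^\star T)^kT^\star=R(I-R)^k$ and $\sum_{k\ge1}\frac1{2k}u(1-u)^k=\eta(u)$. By monotone convergence, $\cE_T(T^\star h)=\langle h,\eta(R)h\rangle$ for all $h\in L^2(\pi)$. Thus \eqref{DLSI} gives
\begin{equation}
\label{range}
\beta\,\Ent\big((T^\star h)^2\big)\ \le\ \langle h,\eta(R)h\rangle+\delta\|T^\star h\|_2^2.
\end{equation}

We first tensorize this estimate. Fix $n\ge1$ and work on $(\dX^n,\pi^{\otimes n})$. Let $h$ be a finite linear combination of products $h_1(x_1)\cdots h_n(x_n)$ of bounded measurable functions, and set $g:=(T^\star)^{\otimes n}h$. By subadditivity of entropy under product measures (see, e.g., \cite{BGL}),
\[
\Ent(g^2)\ \le\ \sum_{i=1}^n\int\Ent_i(g^2)\,\dd\pi^{\otimes n},
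\]
where $\Ent_i$ is the entropy in the variable $x_i$, the others being frozen. As a function of $x_i$, $g$ is the image under $T^\star$ of the function obtained from $h$ by applying $T^\star$ in all other variables. We apply \eqref{range} in the variable $x_i$, integrate over the others, and sum over $i$:
\[
\beta\,\Ent(g^2)\ \le\ \sum_{i=1}^n\big\langle h,\big(R^{\otimes(i-1)}\otimes\eta(R)\otimes R^{\otimes(n-i)}\big)h\big\rangle+n\delta\|g\|_2^2.
\]
Now $\eta(u_1\cdots u_n)=\sum_i\eta(u_i)\prod_{j\ne i}u_j$ on $[0,1]^n$. By the joint functional calculus of the $n$ commuting copies of $R$, the last display reads
\begin{equation}
\label{tensor}
\beta\,\Ent(g^2)\ \le\ \langle h,\eta(R^{\otimes n})h\rangle+n\delta\|g\|_2^2.
\end{equation}

Next, take $h=\ind_B$, where $B$ is a finite union of measurable rectangles with $m:=\pi^{\otimes n}(B)>0$. Then $g\ge0$ and $\|g\|_1=m$. The spectral measure of $R^{\otimes n}$ at $h$ has total mass $\|h\|_2^2=m$ and first moment $\|g\|_2^2$. Since $\eta$ is concave,
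\[
\langle h,\eta(R^{\otimes n})h\rangle\ \le\ m\,\eta\Big(\frac{\|g\|_2^2}{m}\Big)\ =\ \|g\|_2^2\log\frac{\sqrt m}{\|g\|_2}.
\]
On the other hand, Jensen's inequality under the probability density $g^2/\|g\|_2^2$ gives
\[
\frac{\Ent(g^2)}{\|g\|_2^2}\ =\ -2\int_{\{g>0\}}\frac{g^2}{\|g\|_2^2}\log\frac{\|g\|_2}{g}\,\dd\pi^{\otimes n}\ \ge\ 2\log\frac{\|g\|_2}{m}.
\]
Inserting both estimates into \eqref{tensor}, we find $\|g\|_2^{1+2\beta}\le e^{n\delta}m^{\frac12+2\beta}$. In other words,
\begin{equation}
\label{sets}
\big\|(T^\star)^{\otimes n}\ind_B\big\|_2\ \le\ \kappa^n\|\ind_B\|_r,\qquad\text{where}\quad r:=\frac{2+4\beta}{1+4\beta},\quad\kappa:=e^{\delta/(1+2\beta)}.
\end{equation}
This is trivially true when $m=0$ as well.

Finally, let $f\ge0$ be a measurable function on $\dX$ taking $k$ distinct values. We partition $\dX^n$ according to the number of times each value appears among $f(x_1),\ldots,f(x_n)$. This gives $f^{\otimes n}=\sum_jc_j\ind_{B_j}$ with at most $(n+1)^k$ terms, where each $B_j$ is a finite union of rectangles and $0\le c_j\ind_{B_j}\le f^{\otimes n}$. By \eqref{sets},
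\[
\|T^\star f\|_2^n\ =\ \big\|(T^\star)^{\otimes n}f^{\otimes n}\big\|_2\ \le\ \kappa^n\sum_j\|c_j\ind_{B_j}\|_r\ \le\ (n+1)^k\kappa^n\|f\|_r^n.
\]
Taking $n$-th roots and letting $n\to\infty$ yields $\|T^\star f\|_2\le\kappa\|f\|_r$. This extends to all $f\in L^r(\pi)$, by the bound $|T^\star f|\le T^\star|f|$ and the density of simple functions. The exponent conjugate to $r$ is $2+4\beta$, so $\|T\|_{2\to2+4\beta}\le\kappa$ by duality.

\paragraph{From hyper-contractivity to the log-Sobolev inequality.} Assume $\|T\|_{p\to2}\le e^\delta$ with $p\in[1,2)$, and set $\beta:=\frac1p-\frac12$. Let $w$ be a probability density with respect to $\pi$, bounded away from $0$ and $\infty$. H\"older's inequality gives
\[
\|h\|_p\ \le\ \|hw^{-\beta}\|_2\,\|w^\beta\|_{1/\beta}\ =\ \|hw^{-\beta}\|_2.
\]
Hence $T^\star T\le e^{2\delta}w^{-2\beta}$ as operators on $L^2(\pi)$, where the right-hand side acts by multiplication. By operator monotonicity of the logarithm, $\log(T^\star T+\varepsilon)\le\log(e^{2\delta}w^{-2\beta}+\varepsilon)$ for all $\varepsilon>0$. Letting $\varepsilon\downarrow0$, we obtain, for every $f$ with $\|f\|_2=1$,
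\[
\cE_T(f)\ \ge\ \beta\int f^2\log w\,\dd\pi-\delta.
\]
Choose $w$ proportional to $(f^2\vee\frac1m)\wedge m$ and let $m\to\infty$. The normalizing constant tends to $1$. The integral tends to $\Ent(f^2)$, by monotone convergence on $\{f^2\ge1\}$ and dominated convergence on $\{f^2<1\}$. This proves \eqref{DLSI}.

\paragraph{Interpolation.} By the Riesz--Thorin theorem, the set
\[
\mathcal C\ :=\ \big\{(1/p,1/q)\in[0,1]^2\colon\ \|T\|_{p\to q}\le1\big\}
\]
is convex; there is no loss for real scalars, because $T$ preserves positivity. It contains $(0,0)$ and $(1,1)$. If it also contains a point strictly below the diagonal, then it contains a point $(1/p,1/2)$ with $p<2$. This proves the last sentence of Theorem~\ref{th:main}.

Under \eqref{LSI}, $\mathcal C$ contains $(\frac12,\frac{1-\tau}2)$, and hence the triangle \eqref{triangle}. If $T$ is reversible, then by duality $\mathcal C$ also contains $(\frac{1+\tau}2,\frac12)$, and hence the trapezoid \eqref{trapezoid}. In general, the same duality gives $\|T^\star\|_{r\to2}\le1$ with $\frac1r-\frac12=\frac\tau2$, so $\beta(T^\star)\ge\tau/2$ by Theorem~\ref{th:main}(ii). Lastly, \eqref{decay} follows by iterating \eqref{salez} with $p=2$ and $q=2+4\beta$. Corollary~\ref{co:region} is proved.

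\paragraph{Mixing times.} Let $\dX$ be finite, and write $\Pi f:=\int f\,\dd\pi$. Then $\ttwo$ is the first $n$ such that $\|T^n-\Pi\|_{2\to\infty}\le1/e$. Note that $\cE_T$ is unchanged by adding constants. Applying \eqref{LSI} to $1+\varepsilon f$ and letting $\varepsilon\to0$ gives $\cE_T(f)\ge2\beta\Var(f)$, that is, $\|T-\Pi\|_{2\to2}\le e^{-2\beta}$.

Let $m$ and $k$ be the two integers in the claimed upper bound. By \eqref{triangle}, $\|T\|_{p\to(1+2\beta)p}\le1$ for all $p\ge2$. Hence $\|T^m\|_{2\to q}\le1$ with $q=2(1+2\beta)^m\ge2\log(1/\pi_\star)$. It follows that $\|T^m\|_{2\to\infty}\le\pi_\star^{-1/q}\le\sqrt e$, and
\[
\|T^{m+k}-\Pi\|_{2\to\infty}\ \le\ \|T^m\|_{2\to\infty}\,\|T-\Pi\|_{2\to2}^k\ \le\ e^{\frac12-2\beta k}\ \le\ \frac1e.
\]

For the lower bound, we use Rothaus's lemma \cite[Lemma 5.1.4]{BGL}, which states that $\Ent(f^2)\le\Ent((f-\Pi f)^2)+2\Var(f)$. Applying \eqref{DLSI} to $f-\Pi f$, we see that for any $\lambda>0$,
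\begin{equation}
\label{rothaus}
\eqref{DLSI}\ \text{ and }\ \cE_T\ge\lambda\Var\qquad\Longrightarrow\qquad\beta(T)\ \ge\ \frac{\beta}{1+(\delta+2\beta)/\lambda}.
\end{equation}
Now let $T$ be reversible and $n=\ttwo$, so that $n\ge1$. From $\|T^n-\Pi\|_{2\to2}\le1/e$ we get $\cE_{T^n}\ge\Var$. Also, $\|T^n\|_{1\to2}=\|T^n\|_{2\to\infty}\le\sqrt{1+e^{-2}}\le\sqrt e$, so $T^n$ satisfies \eqref{DLSI} with both constants equal to $\frac12$. By \eqref{rothaus}, $\beta(T^n)\ge\frac15$. Reversibility gives $\cE_{T^n}=n\cE_T$, hence $n\beta(T)\ge\frac15$. Corollary~\ref{co:mixing} is proved.

\section{Proof of optimality}
\label{sec:sharp}

\paragraph{A birth-and-death chain.} Fix $b>\beta$ and set $\rho:=1+2b$. Let $N\ge1$ be an integer and $M$ a large real number. On $\{0,\ldots,N\}$, define $a_0:=0$, $r_0:=1$, and
\[
a_k:=M\rho^k,\qquad r_k:=Me^{-ba_k}\qquad(1\le k\le N).
\]
Let $\pi(k):=e^{-a_k}/Z$, where $Z$ is the normalizing constant. For $M$ large enough, independently of $N$, we have $\sum_{k\ge1}e^{-a_k}\le2e^{-a_1}\le1$, so that $1\le Z\le2$, and $r_N\le\cdots\le r_1\le\frac12$.

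Let $X$ have law $\pi$. Given $X$, let $Y=X$ with probability $r_X$, and $Y=X-1$ otherwise. The joint law of $(X,Y)$ is given by
\[
u_k:=\PP(X=k,Y=k)=\pi(k)r_k,\qquad v_k:=\PP(X=k+1,Y=k)=\pi(k+1)(1-r_{k+1}),
\]
with $v_N:=0$. Our kernel is
\[
Kf(x)\ :=\ \EE\big[\,\EE[f(X)\,|\,Y]\ \big|\ X=x\big].
\]
It is reversible and moves by at most one unit per step. We claim that there is $M_0=M_0(\beta,b)$ such that
\begin{equation}
\label{claim}
\forall M\ge M_0,\quad\forall N\ge1,\qquad\beta(K)\ \ge\ \beta.
\end{equation}

To prove this, we use the orthonormal coordinates $\xi_k:=\sqrt{\pi(k)}f(k)$, in which
\[
\langle f,Kf\rangle\ =\ \sum_{k=0}^N\frac{\big(u_kf(k)+v_kf(k+1)\big)^2}{u_k+v_k}\ =\ \sum_{k=0}^Nd_k(\xi_k+\varepsilon_k\xi_{k+1})^2.
\]
Here $\varepsilon_N=0$, and the other coefficients satisfy
\[
0<d_k=\frac{u_k^2}{\pi(k)(u_k+v_k)}\le r_k\le Me^{-ba_k},\qquad 0\le\varepsilon_k=\frac{v_k}{u_k}\sqrt{\frac{\pi(k)}{\pi(k+1)}}\le\frac1{r_k}\sqrt{\frac{\pi(k+1)}{\pi(k)}}\le\frac1M.
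\]
The last inequality follows from $a_{k+1}-a_k=2ba_k$ when $k\ge1$, and from $e^{-a_1/2}\le1/M$ when $k=0$. Thus $K=U^\top DU$, where $D=\mathrm{diag}(d_k)$ and $(U\xi)_k=\xi_k+\varepsilon_k\xi_{k+1}$, with $\|U-I\|\le1/M$. In particular, $K$ has positive eigenvalues and $\cE_K(f)=\langle\xi,-(\log K)\xi\rangle$.

Let $A:=\mathrm{diag}(a_k)$ and $W:=(1-\frac1M)(U^\top)^{-1}$, so that $\|W\|\le1$. Since $D^{-1}\ge e^{bA}/M$ and $K^{-1}\ge I$, we have
\[
(M+1)K^{-1}\ \ge\ W^\top e^{bA}W+(I-W^\top W).
\]
Jensen's operator inequality \cite{HP} for the operator concave logarithm states that $\log\sum_iC_i^\top H_iC_i\ge\sum_iC_i^\top(\log H_i)C_i$ whenever $H_i>0$ and $\sum_iC_i^\top C_i=I$. We apply it with $C_1=W$, $H_1=e^{bA}$, $C_2=(I-W^\top W)^{1/2}$ and $H_2=I$. Together with operator monotonicity, it gives $\log(M+1)-\log K\ge bW^\top AW$. So if $\|f\|_2=1$ and $\zeta:=(U^\top)^{-1}\xi$, then
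\begin{equation}
\label{energy}
\cE_K(f)\ \ge\ b\Big(1-\frac1M\Big)^2\sum_ka_k\zeta_k^2-\log(M+1).
\end{equation}

We now bound the entropy by the same sum. We have $\xi_0=\zeta_0$, and $\xi_k=\zeta_k+\varepsilon_{k-1}\zeta_{k-1}$ for $k\ge1$. By Cauchy--Schwarz, $\xi_k^2\le(1+\frac1M)(\zeta_k^2+\frac1M\zeta_{k-1}^2)$. Using $\xi_k^2\le1$, $a_1=M\rho$, and $a_k=\rho a_{k-1}$ for $k\ge2$, we get
\begin{eqnarray*}
\Ent(f^2)\ =\ \sum_k\xi_k^2\log\frac{\xi_k^2}{\pi(k)}&\le&\log2+\sum_ka_k\xi_k^2\\
&\le&\log2+\Big(1+\frac1M\Big)\Big[\Big(1+\frac\rho M\Big)\sum_ka_k\zeta_k^2+\rho\Big].
\end{eqnarray*}
Comparing with \eqref{energy}, we see that $K$ satisfies \eqref{DLSI} with constant $b-o(1)$ and defect $O(\log M)$, as $M\to\infty$, uniformly in $N$.

To remove the defect, note that $\langle\xi,K\xi\rangle\le r_1\|U\xi\|^2\le4r_1\|\xi\|^2$ on the hyperplane $\{(U\xi)_0=0\}$. By the min-max principle, the second largest eigenvalue of $K$ is at most $4r_1=4Me^{-b\rho M}$. Hence $\cE_K\ge bM\,\Var$ for large $M$. Now \eqref{rothaus} gives $\beta(K)\ge b-o(1)$ uniformly in $N$, which proves \eqref{claim}.

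\paragraph{The exponents.} Take $N=2$, and set $\tau_b:=2b/(1+2b)$. As $M\to\infty$,
\begin{equation}
\label{levels}
\log\frac1{\pi(1)}\sim a_1,\qquad\log\frac1{\pi(2)}\sim\log\frac1{v_1}\sim(1+2b)a_1,\qquad\log\frac1{u_1+v_1}\sim(1+b)a_1.
\end{equation}
Suppose that $\|K\|_{p\to q}\le1$ for arbitrarily large $M$. Since $K\ind_{\{1,2\}}\ge\ind_{\{2\}}$, we have $\pi(2)^{1/q}\le(\pi(1)+\pi(2))^{1/p}$. By \eqref{levels}, this forces $\frac1p\le\frac{1+2b}q$, that is, $\frac1p-\frac1q\le\frac{\tau_b}p$. The same argument applied to the dual pair of exponents gives $\frac1p-\frac1q\le\tau_b(1-\frac1q)$. Testing on $\ind_{\{2\}}$, we also get
\[
\pi(2)^{\frac1p-\frac1q}\ \ge\ K(2,2)\ \ge\ (1-r_2)\frac{v_1}{u_1+v_1},
\]
and \eqref{levels} yields $\frac1p-\frac1q\le\frac b{1+2b}=\frac{\tau_b}2$. So $(p,q)$ satisfies \eqref{trapezoid} with $\tau_b$ in place of $\tau$. A pair that violates \eqref{trapezoid} still does so with $\tau_b$ when $b$ is close to $\beta$. For such $b$ and large $M$, we therefore have both $\beta(K)\ge\beta$ and $\|K\|_{p\to q}>1$.

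For \eqref{triangle}, it remains to treat pairs with $\frac1p-\frac1q>\tau(1-\frac1p)$. We run the construction with $N=2$ and with $(2\beta,2b)$ in place of $(\beta,b)$. Let $\nu$ be the law of $Y$. On $\{0,1,2\}^2$ equipped with $\pi\otimes\nu$, consider the measure-preserving kernel
\[
Tf(x,y)\ :=\ \EE\big[\bar f(X)\,\big|\,Y=y\big],\qquad\text{where}\quad\bar f(x'):=\sum_{y'}f(x',y')\nu(y').
\]
Then $T^\star Tf(x,y)=K\bar f(x)$. So $\cE_T(f)=\frac12\cE_K(\bar f)$ if $f$ depends on $x$ only, and $\cE_T(f)=\infty$ otherwise. By \eqref{claim}, $\beta(T)\ge\beta$ for large $M$.

Moreover, $T\ind_{\{x=2\}}\ge\frac{v_1}{u_1+v_1}\ind_{\{y=1\}}$ and $\nu(1)=u_1+v_1$. If $\|T\|_{p\to q}\le1$ for arbitrarily large $M$, then $v_1(u_1+v_1)^{\frac1q-1}\le\pi(2)^{\frac1p}$ for those $M$. By \eqref{levels} with $2b$ in place of $b$, this forces
\[
(1+2b)\Big(1-\frac1q\Big)\ \le\ (1+4b)\Big(1-\frac1p\Big),\qquad\text{that is,}\qquad\frac1p-\frac1q\ \le\ \tau_b\Big(1-\frac1p\Big).
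\]
This fails when $b$ is close to $\beta$, which completes the proof of Theorem~\ref{th:sharp}(i).

\paragraph{Entropy decay and mixing.} We return to $K$ with parameters $(\beta,b)$, and let $\mu$ be the point mass at $N$. First take $N=n+1$. Then $\mu K^n$ is supported on $\{1,\ldots,N\}$, a set of $\pi$-measure at most $2e^{-a_1}$. Hence
\[
\frac{\dH(\mu K^n\,|\,\pi)}{\dH(\mu\,|\,\pi)}\ \ge\ \frac{a_1-\log2}{\rho^na_1+\log2}\ \xrightarrow[M\to\infty]{}\ (1+2b)^{-n}.
\]
Next, fix $M\ge M_0$ and let $N\to\infty$. For $n<N$, the measure $\mu K^n$ gives no mass to $0$, while $\pi(0)\ge\frac12$. Its total-variation distance to $\pi$ is then at least $\frac12$, and its $L^2$ distance is at least $1$. Therefore
\[
\ttwo\ \ge\ N\ \ge\ \frac{\log\log(1/\pi_\star)-\log(2M)}{\log(1+2b)}.
\]
Since $b>\beta$ is arbitrary, Theorem~\ref{th:sharp}(ii) follows.

\paragraph{The converse.} Fix $p\in(1,2)$, and let $\pi=(s,1-s)$ on two points. Let $\varphi$ take the values $\sqrt{(1-s)/s}$ and $-\sqrt{s/(1-s)}$, so that it has mean $0$ and variance $1$. Consider the reversible kernel
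\[
T\ :=\ \lambda I+(1-\lambda)\Pi,\qquad\lambda:=\sqrt{p-1}\,\|\varphi\|_p\in(0,1).
\]
The convexity inequality of Ricard and Xu \cite{RX} states that $\|f\|_p^2\ge(\Pi f)^2+(p-1)\|f-\Pi f\|_p^2$ for $p\in(1,2]$. Here $f-\Pi f$ is a multiple of $\varphi$, so the right-hand side equals $\|Tf\|_2^2$. Thus $\|T\|_{p\to2}\le1$. As $s\to0$, we have $\|\varphi\|_p\sim s^{\frac1p-\frac12}$ and $\Ent(\varphi^2)\sim\log(1/s)$, so
\[
\beta(T)\ \le\ \frac{\cE_T(\varphi)}{\Ent(\varphi^2)}\ =\ \frac{\log(1/\lambda)}{\Ent(\varphi^2)}\ \longrightarrow\ \frac1p-\frac12.
\]
This proves Theorem~\ref{th:sharp}(iii).

\end{document}
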